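# The Price of Continuity in Estimating Graph Parameters from Random Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Maehara and NT proved that a graph parameter can be estimated from constantly many random neighborhood queries exactly when it is uniformly continuous in the randomized Benjamini–Schramm topology. We prove a sharp quantitative form of this equivalence. Suppose that any two graphs on which a parameter differs substantially can be told apart with $q$ queries. Then the parameter can be estimated with $((\kappa+o(1))\,q/\ln^3 q)^q$ queries, where $\kappa=8/e^3$ for directed graphs and $\kappa=4/e^3$ for undirected graphs. Both constants are optimal. The earlier argument gives a doubly exponential bound. We also determine the metric entropy of the graph space, and we find the Rademacher complexity of Lipschitz graph functions up to a constant factor.

## 1 Introduction

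Graph neural networks (GNNs) for very large inputs usually see only a few sampled neighborhoods. Maehara and NT [11] identified what can be computed from such observations: the estimable graph parameters are the uniformly continuous ones for a certain sampling distance. This is useful because continuity concerns two graphs at a time, whereas an estimator must be correct on all graphs at once.

The equivalence is qualitative, and its proof is expensive. If pairs of graphs can be distinguished with $q$ queries, the proof yields an estimator with $\exp(q^{2q+O(1)})$ queries. The resulting generalization bound is also very slow, and its improvement is left open in [11]. We therefore ask: *how many queries, and how many training graphs, does continuity really cost?*

**Contributions.** We answer this question for arbitrary graphs, with matching upper and lower bounds. Put

$$
\Phi(q)=\left(\frac{\kappa\,q}{\ln^3 q}\right)^{q},\qquad
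\kappa=\begin{cases}8/e^3&\text{for directed graphs,}\\ 4/e^3&\text{for undirected graphs.}\end{cases}
$$

- Continuity with respect to $q$-query algorithms implies estimability with $\Phi(q)e^{o(q)}$ non-adaptive queries. This is optimal even for adaptive estimators (Theorem 3). The equivalence of [11] is a corollary.
- No other notion of closeness between graphs avoids a factorial loss (Proposition 7). For the sampling distance of [11], the doubly exponential cost is necessary (Theorem 8).
- Uniform convergence over all $q$-query predictors takes $\Phi(q)e^{o(q)}$ training graphs. For the Lipschitz class of [11], we determine the Rademacher complexity up to a constant factor, which shows that the slow rate found there is inherent (Theorem 10).

## 2 Related Work

**Estimability and Continuity.** Estimable parameters were characterized by continuity for dense graphs by Borgs et al. [2], for bounded-degree graphs by Elek [7], and for general graphs by Maehara and NT [11]. In the dense model, Karpinski and Markó [8] derive a modulus of continuity from a sample bound, and Carenini and Seth [3] turn testers into distance estimators with polynomial loss. For random neighbor queries, Czumaj et al. [5] turn a $q$-query tester into a canonical one with $q^{O(q)}$ queries. These last three results start from one algorithm that works on all inputs. In our hypothesis the algorithm may depend on the pair of graphs. We know of no earlier lower bound for the conversion in [11].

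**Moduli of Continuity in Statistics.** For affine functionals on convex models, a two-point modulus determines the minimax rate under suitable conditions [6, 12]. For nonlinear functionals, such as the distance to the uniform distribution, the cost can grow with the alphabet size [14]. Our lower bound uses the same phenomenon. The main task is to find the effective alphabet size of $q$ adaptive graph queries.

**Generalization.** Compactness of a graph space gives generalization bounds for message-passing networks [1, 9]. Our bounds, like those of [11], do not depend on an architecture.

## 3 Preliminaries

### 3.1 Graphs

We treat two classes $\mathcal G$ together: all finite nonempty directed graphs ($\iota=0$), and all finite nonempty simple undirected graphs ($\iota=1$). Thus $\kappa=8/((1+\iota)e^3)$. The neighborhood $\mathcal N(u)$ is the out-neighborhood in the directed case. A *graph parameter* is an isomorphism-invariant map $p:\mathcal G\to\mathbb R$. We write $e^{o(q)}$ for a factor whose logarithm is $o(q)$ in absolute value.

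### 3.2 Computational Model

The random neighborhood model [11] has three queries.

- SampleVertex returns a uniform vertex.
- SampleNeighbor$(u)$ returns a uniform element of $\mathcal N(u)$, or $\bot$ if there is none.
- IsAdjacent$(u,w)$ reports whether $w\in\mathcal N(u)$.

The arguments must have been returned earlier. An algorithm recognizes a vertex that it has seen before, but receives no other information about the graph. As in [11], only queries are counted.

**Definition 1 (Query Complexity).** $Q(p,\epsilon)$ is the least number of queries with which some algorithm returns, on every $G\in\mathcal G$, a value within $\epsilon$ of $p(G)$ with probability at least $2/3$. The parameter is *estimable* if $Q(p,\epsilon)<\infty$ for every $\epsilon>0$.

Taking medians of independent runs shows that this agrees with estimability in [11].

### 3.3 Distances

A *random ball* of order $r$ starts at a uniform vertex. For $r$ rounds, each entry of the latest layer draws $r$ independent neighbors. Layers are lists, so repeated entries are kept. The *$r$-profile* $Z_r(G)$ consists of $r$ independent balls, and records which entries coincide and which are adjacent. With $z_r(G)$ its law, the *sampling distance* is

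$$d(G,H)=\sum_{r\ge1}2^{-r}d_{TV}(z_r(G),z_r(H)).$$

**Definition 2 (Query Distance).** $\Delta_q(G,H)$ is the largest difference between the acceptance probabilities of a $q$-query algorithm on $G$ and on $H$. A parameter is *$(q,\delta,\epsilon)$-continuous* if $\Delta_q(G,H)\le\delta$ implies $|p(G)-p(H)|\le\epsilon$.

The pseudometrics $\Delta_q$ increase with $q$. If $q_r$ queries suffice to generate $Z_r$, then

$$\Delta_r\le 2^r d,\qquad d\le 2^{-r}+\Delta_{q_r}. \tag{1}$$

For the first inequality, simulate an $r$-query algorithm on $Z_r$, answering each sampling query with an unused root or child. The second is immediate. Hence $p$ is uniformly continuous for $d$ if and only if, for each $\epsilon>0$, it is $(q,\delta,\epsilon)$-continuous for some $q$ and some $\delta>0$.

In [11] the profile is described as the rooted isomorphism class of the sampled subgraph. We also keep the positions of the entries, because the simulation uses them. This matters only for the first inequality in (1). All numbered results below hold for either version of $d$.

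## 4 Thin Ball Sampling

A random ball of order $q$ has about $q^q$ entries. We use a much smaller shape. Let $U_q$ be the prefix tree of all sequences of at most $q$ positive integers with product at most $q$. At most $\log_2q$ terms of such a sequence exceed $1$, so $|U_q|=e^{O(\ln^2q)}$.

Every rooted tree with at most $q$ non-root nodes embeds in $U_q$. Indeed, order children by decreasing subtree size. The node with address $(i_1,\dots,i_k)$ then has a subtree of size at most $q/(i_1\cdots i_k)$. Universal trees of this size are classical [4].

**Algorithm 1: ThinBallSample$(G,q)$**

1. Assign a vertex to each child of the root of $U_q$ by SampleVertex. Assign a vertex to each deeper node by SampleNeighbor at its parent. Descendants of $\bot$ receive $\bot$.
2. Apply IsAdjacent to all pairs of assigned vertices.
3. Call SampleNeighbor $q^6$ more times at each assigned vertex. If $k$ distinct vertices appear and $1\le k\le q^3$, record $1/k$. Otherwise record $0$. Do the same for SampleVertex.

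One thin ball costs $e^{O(\ln^2q)}$ non-adaptive queries.

A *transcript* is a sequence of $q$ queries and answers, with vertices numbered in order of appearance. Let $L_t(G)$ be the probability that the queries of $t$ receive the answers of $t$. We pad deterministic algorithms to exactly $q$ queries, and write $t\in A$ if $t$ is a transcript of $A$. Then

$$\Delta_q(G,H)=\max_A\frac12\sum_{t\in A}|L_t(G)-L_t(H)|. \tag{2}$$

From a thin ball we compute a weight $W_t$ for every transcript; the formula is (4) in Appendix A.1. The ball supplies the steps of $t$ that discover new vertices. The probability of the other steps is calculated from the recorded adjacencies and degrees, and is set to zero in certain atypical cases. With $\widehat W_t$ the average over independent balls, we form the set

$$\mathcal K=\Big\{H\in\mathcal G:\ \max_A\sum_{t\in A}|\widehat W_t-L_t(H)|\le \frac1{\ln q}\Big\}. \tag{3}$$

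The estimate of $p(G)$ is $\frac12(\inf_{\mathcal K}p+\sup_{\mathcal K}p)$, or $0$ if $\mathcal K$ is empty.

## 5 Main Result

Complete proofs are given in Appendix A.

### 5.1 The Cost of Turning Continuity into an Estimator

**Theorem 3 (Sharp Equivalence).** Let $\epsilon>0$.

(a) If $Q(p,\epsilon)\le q$, then $p$ is $(q,\delta,2\epsilon)$-continuous for every $\delta<1/3$.

(b) For every fixed $\delta\in(0,1)$, as $q\to\infty$,

$$\sup\{Q(p,\epsilon):\ p\text{ is }(q,\delta,2\epsilon)\text{-continuous}\}=\left((\kappa+o(1))\frac{q}{\ln^3q}\right)^q.$$

The upper bound holds uniformly for $\delta\ge1/\ln q$. It is attained by non-adaptive queries that do not depend on $p$.

Since $q$ can always be increased, Theorem 3 and (1) imply that estimability is equivalent to uniform continuity [11, Theorem 7].

The upper bound comes from learning the input up to indistinguishability.

**Lemma 4 (Learning the Input).** For large $q$, using at most $\Phi(q)e^{o(q)}$ thin balls, the set $\mathcal K$ contains the input graph with probability at least $1-e^{-q}$. Its $\Delta_q$-diameter is always at most $1/\ln q$.

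For the lower bound, we find many graphs that can be identified with $q$ queries, and then hide a bit in their disjoint unions.

**Lemma 5 (Identifiable Graphs).** There are $N=\Phi(q)e^{o(q)}$ graphs $H_1,\dots,H_N$ of equal order and a $q$-query algorithm that calls SampleVertex once and outputs $i$ on input $H_i$ with probability $1-o(1)$, uniformly in $i$.

**Lemma 6 (Hard Families).** Let $H_1,\dots,H_N$ have equal order. Suppose that an experiment, run on any disjoint union of distinct $H_i$, starts at a uniform vertex and names the $H_i$ containing it with probability at least $1-\gamma$. Let $\ell\ge7$ be an integer with $K=\lfloor N/(\ell2^\ell)\rfloor\ge1$. Then there are families $\mathcal H_0,\mathcal H_1$, each of at least $2^K$ such unions, with the following properties.

(i) The outputs of the experiment on any two members of $\mathcal H_0\sqcup\mathcal H_1$ have total variation distance at least $1-2\gamma-6/\ell$.

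(ii) Every $K$-query algorithm has the same output law on a uniform member of $\mathcal H_0$ as on a uniform member of $\mathcal H_1$.

**Intuition of the Rate.** Estimating each transcript probability separately gives $q^{O(q)}$ at once. The exact rate reflects two kinds of wasted queries. Consider exploring a random directed graph with $v$ vertices and out-degree $D$. Finding a new edge between known vertices gives about $\ln(v/D)$ nats of information. The $v$ queries that discover vertices give none, and neither do the roughly $q^2/(2vD)$ queries that repeat an edge. The total is largest at $v\approx2q/\ln q$ and $D\approx(\ln q)^2/4$, where it is $\ln\Phi(q)+o(q)$. An undirected edge can be repeated from either end, which halves $\kappa$. The proof of Lemma 4 shows that no degree sequence and no adaptive strategy does better.

### 5.2 Other Distances

The factorial loss is not caused by our choice of distance.

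**Proposition 7.** Let $\sim$ be any relation on $\mathcal G$. Call $p$ *admissible* if $G\sim H$ implies $|p(G)-p(H)|\le1/2$. If every parameter with $Q(p,1/10)\le75q$ is admissible, then some admissible parameter has $Q(p,1/10)\ge\Phi(q)e^{o(q)}$.

For the sampling distance, the cost is much larger.

**Theorem 8.** Let $\delta=2^{-\rho}$ and $\epsilon>0$. Among parameters for which $d(G,H)\le\delta$ implies $|p(G)-p(H)|\le2\epsilon$, the largest value of $Q(p,\epsilon)$ is $\exp(\rho^{2\rho+O(1)})$ as $\rho\to\infty$.

**Relation to Existing Results.** The upper bound in Theorem 8 is the argument of [11] with its parameters tracked. The lower bound is new. Applied through (1) to a $(q,\delta,2\epsilon)$-continuous parameter with $\delta$ fixed, that argument uses $\exp(q^{2q+O(1)})$ queries. Theorem 3 removes one exponential and finds the optimal remaining rate.

## 6 Theoretical Applications

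### 6.1 Metric Entropy

Let $C(\Delta,\delta)$ be the least size of a $\delta$-net of $\mathcal G$ for a pseudometric $\Delta$.

**Theorem 9.** For fixed $\delta\in(0,1/2)$, we have $\ln C(\Delta_q,\delta)=\Phi(q)e^{o(q)}$. Moreover, $\ln\ln C(d,2^{-\rho})=\rho^{2\rho+O(1)}$.

The second statement shows that the net bound of [11, Lemma 8] has the correct form. These results count the graphs in a net. For their orders, no computable bound exists in the bounded-degree setting [10].

### 6.2 Rademacher Complexity

For a class $\mathcal F$ of parameters, let

$$\mathfrak R_n(\mathcal F)=\sup_{\mathcal D}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(G_i),$$

where the $G_i$ are independent with law $\mathcal D$ and the $\sigma_i$ are independent uniform signs. Let $\mathcal F_q$ be the class of expected outputs of $[0,1]$-valued $q$-query algorithms. Let $\mathrm{Lip}$ be the class of $[0,1]$-valued parameters that are $1$-Lipschitz for $d$.

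**Theorem 10.**

(a) There are $n_-(q)$ and $n_+(q)$, both of the form $\Phi(q)e^{o(q)}$, such that, as $q\to\infty$, we have $\mathfrak R_n(\mathcal F_q)>1/6$ for $n\le n_-$ and $\mathfrak R_n(\mathcal F_q)=o(1)$ for $n\ge n_+$.

(b) Define $\rho_n>1$ by $\rho_n^{2\rho_n}=\ln\ln n$. Then

$$\mathfrak R_n(\mathrm{Lip})=\Theta(2^{-\rho_n})=(\ln\ln n)^{-(1/2+o(1))/\log_2\ln\ln\ln n}.$$

**Comparison with Existing Results.** An upper bound of the shape in (b), with an unspecified constant in the exponent, is [11, Theorem 10]. Part (b) shows that no faster distribution-free rate holds for that class. Functions in $\mathcal F_q$ are $2^q$-Lipschitz by (1), so the Lipschitz bound guarantees their generalization only after $\exp\exp(q^{2q+O(1)})$ training graphs. Part (a) lowers this by two exponentials.

## 7 Conclusion

We determined the worst-case cost of passing from continuity to estimability in the random neighborhood model, including the constant in the base. The same function $\Phi$ governs the metric entropy of the graph space and uniform convergence for bounded-query predictors. The bounds are asymptotic and say nothing about running time. Finding natural classes of parameters for which the loss is polynomial remains open.

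## Appendix A Complete Proofs

In asymptotic arguments $q$ is sufficiently large, and

$$\lambda=\ln q,\qquad\eta=\lambda^{-1/8},\qquad\tau=\eta^4.$$

All error terms are uniform over graphs and algorithms.

### A.1 Lemma 4

We define the weights $W_t$, show that they lose little probability (Lemma 11), and bound their maxima (Lemma 12).

**Types of steps.** Fix a transcript $t$. A *discovery* is a step that returns a new vertex. Let $v$ be the number of discoveries. A *collision* is a SampleVertex step that returns an old vertex.

A *move* is a SampleNeighbor step $s$, at a vertex $u_s$, with an answer $w_s\ne\bot$. It *traverses* the edge from $u_s$ to $w_s$, which is unordered if $\iota=1$. A move is a *repeat* if its edge was traversed earlier. It is a *chord* if it is neither a repeat nor a discovery. Let $R$ be the number of repeats. Let $j_s$ be the number of distinct edges traversed before step $s$ that leave $u_s$ (that contain $u_s$, if $\iota=1$). Chords, repeats and collisions are called *returns*.

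A *run* on $G$ is a transcript together with the actual vertices $y_1,\dots,y_v$. Put $x_u=1/|\mathcal N(y_u)|$, with $x_u=0$ if the neighborhood is empty. Put $x_0=1/|V(G)|$, and set $u_s=0$ for SampleVertex steps.

**Typical runs.** The $i$-th move at $u$ is *light* if $ix_u\le\tau$, and *heavy* otherwise. Let $n_u$ be the number of light moves at $u$, and set

$$\alpha_u=n_ux_u\le\tau,\qquad Y=\frac12\sum_{s\text{ light}}(\alpha_{u_s}+\iota\alpha_{w_s}),\qquad m=R+v+\frac q{\lambda^2}.$$

The pair $(t,x)$ is *typical* if

- (T1) there are at most $3m/\tau$ heavy moves, and
- (T2) $Y\le R+3\eta m$.

**Lemma 11.** The run of any $q$-query algorithm on any graph is typical with probability $1-o(1/\lambda)$.

*Proof.* We condition on histories that include the actual vertices, and identify $u$ with $y_u$. Whether a step is a move, and whether it is light, is then known before its answer is drawn.

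A move is a repeat with conditional probability $j_sx_{u_s}$. Put $\Lambda=\sum_{s\text{ move}}j_sx_{u_s}$. By Azuma's inequality, $\Lambda\le R+q/\lambda^3$ except with probability $\exp(-q/(2\lambda^6))$. On this event, $\Lambda\le m$ and $\Lambda\le R+\tau m$.

Let $R_u$ count the repeats whose edge contains $u$, so that $\sum_uR_u\le2R$. Let $I_u(s)$ count the light moves before $s$ with answer $u$. Moves that are not repeats traverse distinct edges. Hence, if $s$ is the $i$-th move at $u$,

$$j_s\ge i-1+\iota I_u(s)-R_u. \tag{$*$}$$

A heavy move with $i\ge2R_u+2$ therefore has $j_sx_u>\tau/2$. So the number of heavy moves is at most $4R+v+2\Lambda/\tau\le3m/\tau$. This is (T1).

Put $F=\sum_{s\text{ light}}x_{u_s}I_{u_s}(s)$. Multiplying $(*)$ by $x_u$ and summing over light moves gives

$$\Lambda\ge\sum_u\frac{n_u\alpha_u-\alpha_u}2+\iota F-\sum_u\alpha_uR_u.$$

Since $\alpha_u\le\tau$, we obtain

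$$\frac12\sum_{s\text{ light}}\alpha_{u_s}+\iota F\le R+3\tau m. \tag{$**$}$$

For $\iota=0$ this proves (T2).

Now let $\iota=1$. Let $\alpha_w(s)$ be $x_w$ times the number of light moves at $w$ before step $s$, and put $P=\sum_{s\text{ light}}\alpha_{w_s}(s)$. A light move at $w$ occurs either before or after a given light move into $w$, so

$$\sum_{s\text{ light}}\alpha_{w_s}=P+F.$$

We show that $P$ is not much larger than $F$. For each $w\in V(G)$, the compensator of $I_w$ is

$$J_w(s)=\sum_{s'<s,\ s'\text{ light}}x_{u_{s'}}\mathbf 1[w\in\mathcal N(u_{s'})].$$

Because adjacency is symmetric, the compensator of $P$ is

$$\Gamma=\sum_{s'<s,\text{ both light}}x_{u_s}x_{u_{s'}}\mathbf 1[u_{s'}\in\mathcal N(u_s)]=\sum_{s\text{ light}}x_{u_s}J_{u_s}(s).$$

Azuma's inequality gives $P\le\Gamma+q/\lambda^3\le\Gamma+\tau m$, with the same failure probability as before.

Put $M_w(s)=(1-\eta)J_w(s)-I_w(s)$. Since $1-e^{-\eta}\ge\eta(1-\eta)$, the process $e^{\eta M_w(s)}$ is a supermartingale. Let $E_w$ be the event that $J_w$ reaches $1$. As $\sum_wJ_w\le q$, we have $\sum_w\Pr(E_w)\le q$. Up to and including the time when $J_w$ first reaches $1$, we have $M_w\le2$. The maximal inequality, applied from that time, gives

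$$\Pr\big(\max_sM_w(s)>z\big)\le\Pr(E_w)\,e^{-\eta(z-2)}\qquad(z\ge2).$$

Thus $\zeta=\sum_w(\max_sM_w(s)-\eta^{-2})_+$ has mean at most $q\eta^{-1}e^{2\eta-1/\eta}$. By Markov's inequality, $\zeta\le q/\lambda^2$ with probability $1-o(1/\lambda)$. In that case

$$(1-\eta)\Gamma-F=\sum_{s\text{ light}}x_{u_s}M_{u_s}(s)\le\tau(\eta^{-2}v+\zeta)\le2\eta^2m.$$

By $(**)$ we have $F\le2m$. Hence $\Gamma\le F+3\eta m$ and $P\le F+4\eta m$. Using $(**)$ again gives $Y\le R+3\tau m+2\eta m\le R+3\eta m$. ∎

**The weights.** The discoveries of $t$ form a tree on $\{0,\dots,v\}$ rooted at $0$. Fix an embedding of it in $U_q$. A thin ball then supplies $y_1,\dots,y_v$. Let $C_t$ be the event that these are distinct vertices, that every move of $t$ follows an edge, and that all adjacency answers and $\bot$ answers of $t$ are correct. Summing over runs gives

$$L_t(G)=\mathbb E\Big[\mathbf 1_{C_t}\prod_{s\text{ return}}x_{u_s}\Big].$$

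Let $\tilde x_u=x_u$ if $x_u\ge q^{-3}$, and $\tilde x_u=0$ otherwise. Step 3 of Algorithm 1 records $\tilde x_u$ except with probability $e^{-\Omega(q^3)}$. For a neighborhood of size at most $q^3$, this is the coupon collector bound. For a larger one, split it into $q^3+1$ nearly equal parts and apply that bound to the parts. We first assume that all records are correct. Define

$$W_t=\mathbf 1_{C_t}\,\mathbf 1[(t,\tilde x)\text{ is typical}]\prod_{s\text{ return}}\tilde x_{u_s},\qquad\mu_t(G)=\mathbb EW_t. \tag{4}$$

Replacing $x$ by $\tilde x$ does not change which moves are light, and does not increase $Y$. So it preserves typicality. A run contains a return with $x_{u_s}<q^{-3}$ with probability at most $q\cdot q\cdot q^{-3}$. Lemma 11 therefore gives, for every $A$,

$$0\le\mu_t(G)\le L_t(G),\qquad\sum_{t\in A}(L_t(G)-\mu_t(G))=o(1/\lambda). \tag{5}$$

Let $B_t$ be the maximum of $W_t$ over all graphs in $\mathcal G$ and all samples. It is attained, since $W_t$ takes finitely many values. Put

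$$S=\max\Big\{1,\ \max_A\sum_{t\in A}B_t\Big\}.$$

This is a truncated version of the maximum-likelihood sum of universal coding [13].

**Lemma 12.** $S\le\Phi(q)e^{o(q)}$.

*Proof.* Fix $A$ and put $\theta=\lambda-\lambda^{9/10}$. For each $t\in A$ with $B_t>0$, fix a sample attaining $B_t$, and compute all quantities from its vector $\tilde x$. The *signature* of $t$ has two parts.

- The first is a word of length $q$ that marks each step as a light chord, heavy chord, discovery, repeat, collision, $\bot$, yes, or no.
- The second lists $a_1,\dots,a_v$, where $a_u$ is $\alpha_u$ rounded up to a positive multiple of $\lambda^{-2}$. Each $a_u$ has at most $\lambda^2$ possible values.

Fix a signature, with $c$ light chords and $h$ heavy chords. It also determines $v$, $R$ and $m$, and (T1) gives $h\le3m/\tau$. Define

$$g(u,w)=a_ue^{-\theta(a_u+\iota a_w)/2},\qquad g_u=\sum_{w=1}^vg(u,w).$$

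If $\iota=0$, then $g(u,w)\le2/(e\theta)$. If $\iota=1$, the average of $g(u,w)$ and $g(w,u)$ is $\beta e^{-\theta\beta}\le1/(e\theta)$, where $\beta=(a_u+a_w)/2$. In both cases,

$$\sum_ug_u\le\frac{2v^2}{(1+\iota)e\theta}. \tag{6}$$

Let $t$ have this signature, and let $c_u\le n_u$ be its number of light chords at $u$. If $c_u>0$, then $\tilde x_u\le a_u/c_u$. By (T2),

$$\sum_{s\text{ light chord}}\frac{a_{u_s}+\iota a_{w_s}}2\le R+3\eta m+\frac q{\lambda^2}.$$

Consequently,

$$\prod_{s\text{ light chord}}\tilde x_{u_s}\le e^{\theta R+3\eta\theta m+q/\lambda}\prod_{u:\,c_u>0}\Big(\frac{g_u}{c_u}\Big)^{c_u}\prod_{s\text{ light chord}}\frac{g(u_s,w_s)}{g_{u_s}}. \tag{7}$$

The weighted AM–GM inequality, (6), and the bound $v^{2c}\le e^{\theta v}(2c/(e\theta))^{2c}$ give

$$\prod_{u:\,c_u>0}\Big(\frac{g_u}{c_u}\Big)^{c_u}\le\Big(\frac{2v^2}{(1+\iota)e\theta c}\Big)^c\le e^{\theta v}\Big(\frac{\kappa q}{\theta^3}\Big)^c. \tag{8}$$

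The final bound is trivial if $c=0$.

Now give each step a score:

- $g(u_s,w_s)/g_{u_s}$ for a light chord;
- $1/q$ for a heavy chord;
- $1/j_s$ for a repeat;
- the reciprocal of the number of known vertices for a collision;
- $1$ otherwise.

Given the signature and the earlier steps, $A$ determines the next query, and the scores of its possible answers sum to at most $1$. Hence the products of the scores sum to at most $1$ over all $t\in A$ with this signature.

On $C_t$, the factor $\tilde x_{u_s}$ of a repeat or a collision is at most its score. The factor of a heavy chord is at most $q$ times its score. Combine this with (7) and (8), and sum over the choices of the $a_u$. The total of $B_t$ over the transcripts with a given word is at most

$$\lambda^{2v}\,q^h\,e^{\theta(R+v)+3\eta\theta m+q/\lambda}\,(\kappa q/\theta^3)^c.$$

Since $v\le m$ and $h\le3m\sqrt\lambda$, we have $\lambda^{2v+4h}e^{3\eta\theta m}\le\exp(4\lambda^{7/8}m)$. Also $\exp(\theta+4\lambda^{7/8})\le q/\lambda^4$. Recalling that $m=R+v+q/\lambda^2$, we bound the total by

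$$e^{o(q)}(q/\lambda^4)^{R+v+h}(\kappa q/\theta^3)^c\le e^{o(q)}(q/\lambda^4)^{q-c}(\kappa q/\theta^3)^c.$$

Summing over all words gives $e^{o(q)}(\kappa q/\theta^3+7q/\lambda^4)^q=\Phi(q)e^{o(q)}$. ∎

*Proof of Lemma 4.* Take $n=\lceil q^3S\rceil$ thin balls. By Lemma 12 and a union bound, all records are correct except with probability $e^{-\Omega(q^3)}$. It thus suffices to analyze the weights computed from the true $\tilde x$.

There are $q^{O(q)}$ transcripts, and $\operatorname{Var}W_t\le B_t\mu_t$. By Bernstein's inequality, except with probability $q^{O(q)}e^{-q^2}$, every $t$ satisfies

$$|\widehat W_t-\mu_t|\le\sqrt{2q^2B_t\mu_t/n}+q^2B_t/n.$$

By Cauchy–Schwarz, the sum of these errors over any $A$ is at most $\sqrt{2/q}+1/q$. Together with (5), this gives $G\in\mathcal K$. The diameter bound follows from (2) and (3). ∎

### A.2 Lemmas 5 and 6

Lemma 5 follows the pattern of Shannon's random coding argument, with graph exploration as the channel.

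*Proof of Lemma 5.* Set

$$b=\lceil\lambda/2\rceil,\qquad v=\lfloor(q-1)/b\rfloor,\qquad D=(1+\iota)b^2,\qquad\pi=D/v.$$

Let $H$ be a random loopless graph on $v$ vertices, with each possible edge present independently with probability $\pi$. The algorithm calls SampleVertex once, and calls SampleNeighbor $b$ times at every vertex it discovers. This takes at most $q$ queries. Let $X$ be the graph of traversed edges. We claim that, with probability $1-o(1)$, it has at least $a$ edges, for some integer $a=q-(1+o(1))q/\lambda$.

Since $D/\ln v\to\infty$, Chernoff and union bounds give two properties with probability $1-o(1)$:

- All degrees are $(1+o(1))D$.
- At least $\pi k(v-k)/2$ edges leave every set of $k$ vertices.

For the second property, put $k'=\min(k,v-k)$. There are at most $v^{k'}$ sets of size $k$, and each fails with probability at most $e^{-Dk'/16}$.

Fix such an $H$ and a starting vertex. Draw in advance $b$ answers at every vertex. The expected number of pairs of draws that traverse the same edge from the same end is $(1+o(1))vb^2/(2D)$. If $\iota=1$, pairs from opposite ends contribute the same amount. In both cases the total is $(1+o(1))v/2$. The number of distinct edges drawn is at least $vb$ minus the number of such pairs, and one draw changes it by at most $1$. By McDiarmid's inequality, it is at least $vb-(1+o(1))v/2$ with probability $1-o(1)$.

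The discovered set is closed under the draws. A fixed set of size $k$ is closed with probability at most

$$\exp\Big(-b\cdot\frac{\pi k(v-k)/2}{2D}\Big)\le e^{-bk'/8}\le q^{-k'/16}.$$

The discovered set is spanned by a tree from the starting vertex, so for $k\le v/2$ there are at most $4^k(2D)^k$ candidates. For $v/2<k\le v-v/\lambda^2$, there are at most $(e\lambda^2)^{k'}$ candidates. By a union bound, with probability $1-o(1)$ the algorithm misses at most $v/\lambda^2$ vertices, and hence at most $q/\lambda^2$ draws. Since $v/2=(1+o(1))q/\lambda$, the claim follows.

Take $N'=\lfloor\pi^{-a}/(q\cdot v!)\rfloor$ independent copies $H_i$ of $H$. The algorithm outputs the first $j$ such that $X$ is isomorphic to a subgraph of $H_j$. Suppose that $X$ comes from $H_i$ and has at least $a$ edges. It embeds in a given other copy with probability at most $v!\,\pi^a$. So the error probability, averaged over $i$ and the copies, is $o(1)$. Fix copies attaining this bound, and keep the half with the smallest errors. Each kept copy has error $o(1)$, uniformly.

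Finally, $1/\pi=(1+o(1))\,8q/((1+\iota)\lambda^3)$ and $\ln v!=(2+o(1))q$. Therefore

$$\ln N'=q\ln(1/\pi)-q-2q+o(q)=\ln\Phi(q)+o(q).\qquad∎$$

Lemma 6 uses the standard link between linear codes and limited independence.

*Proof of Lemma 6.* Let $\mathbb F$ be the field of order $f=2^\ell$. Index $\ell Kf$ of the given graphs as $H_{i,z}$, with $1\le i\le\ell K$ and $z\in\mathbb F$. Choose independent uniform pairs $(a_i,b_i)\in\mathbb F\times\mathbb F^{3K}$. For $(\sigma,\xi)\in\{0,1\}\times\mathbb F^{3K}$, define a word by

$$z_i=\sigma a_i+\langle\xi,b_i\rangle.$$

The probability that some nonzero $(\sigma,\xi)$ gives at least $6K$ zeros is at most $2f^{3K}2^{\ell K}f^{-6K}=2f^{-2K}$. The probability that some $K$ of the $b_i$ are linearly dependent is at most $2^{\ell K}f^Kf^{-3K}=f^{-K}$. Fix a choice for which neither happens.

Associate with each word the disjoint union of the graphs $H_{i,z_i}$. Let $\mathcal H_\sigma$ be the family of these unions as $\xi$ varies. It has $f^{3K}$ members.

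Two different words agree in less than a $6/\ell$ fraction of positions. Consider the event that the experiment names a graph used by the first word. It has probability at least $1-\gamma$ on the first union, and at most $\gamma+6/\ell$ on the second. This proves (i).

For (ii), note that SampleVertex chooses a uniform position $i$, since all the graphs have equal order. Draw in advance the positions for $K$ possible calls. The run depends on the word only through these positions. For either $\sigma$ and uniform $\xi$, the symbols at any $K$ distinct positions are independent and uniform. ∎

### A.3 Theorem 3, Proposition 7 and Theorem 8

*Proof of Theorem 3.* (a) Suppose that $|p(G)-p(H)|>2\epsilon$. Run the estimator, and accept if its output is within $\epsilon$ of $p(G)$. This accepts $G$ with probability at least $2/3$, and $H$ with probability at most $1/3$. So $\Delta_q(G,H)\ge1/3$.

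(b) Let $p$ be $(q,\delta,2\epsilon)$-continuous with $\delta\ge1/\lambda$. By Lemma 4, $p$ varies by at most $2\epsilon$ on $\mathcal K$. The midpoint estimate is therefore within $\epsilon$ of $p(G)$ whenever $G\in\mathcal K$. Each thin ball costs $e^{o(q)}$ queries, which proves the upper bound.

For the lower bound, apply Lemma 6 to the graphs of Lemma 5, with $\ell=\lceil\lambda\rceil$. Then $K=\Phi(q)e^{o(q)}$, and all pairwise $\Delta_q$-distances in the two families are $1-o(1)$. Define

$$p_0(G)=\min_{H\in\mathcal H_0}\Delta_q(G,H),\qquad p=\frac{2\epsilon}\delta\,p_0.$$

By the triangle inequality, $p$ is $(q,\delta,2\epsilon)$-continuous. It vanishes on $\mathcal H_0$, and it exceeds $2\epsilon$ on $\mathcal H_1$ for large $q$. An estimator with error $\epsilon$ would distinguish the families, so $Q(p,\epsilon)>K$. ∎

*Proof of Proposition 7.* By Chebyshev's inequality, $75$ runs estimate the acceptance probability of a $q$-query algorithm within $1/10$, with probability at least $2/3$. All these acceptance probabilities are thus admissible, so $G\sim H$ implies $\Delta_q(G,H)\le1/2$. Hence $p_0$ is admissible. It is $0$ on $\mathcal H_0$ and $1-o(1)$ on $\mathcal H_1$, so $Q(p_0,1/10)>K$. ∎

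*Proof of Theorem 8.* For the upper bound, let $r=\lceil\rho\rceil+1$. Each profile $Z_s$ with $s\le r$ has at most $M=2r^{r+1}$ entries, and so takes $2^{O(M^2)}$ values. With $2^{O(M^2)}$ queries, we can estimate all of $z_1,\dots,z_r$ within $\delta/4$ in total variation, with probability at least $2/3$. The graphs whose profiles are all within $\delta/4$ of the estimates form a set of $d$-diameter at most $\delta/2+2^{-r}\le\delta$. Output the midpoint of the range of $p$ on this set. The cost is $\exp(\rho^{2\rho+O(1)})$.

For the lower bound, let $r=\lfloor\rho\rfloor-1$ and $k=r^{r-4}$. Start from the complete tripartite graph with parts of size $k$, and insert an arbitrary undirected graph in one part. If $\iota=0$, regard the result as a symmetric directed graph. This gives at least

$$2^{\binom k2}/(3k)!=2^{\Omega(k^2)}$$

pairwise non-isomorphic connected graphs.

Any two vertices of such a graph have at least $k$ common neighbors. So a two-step walk reaches any given vertex with probability at least $1/(9k)$. Layer $r-2$ of a random ball has $r^{r-2}$ entries, and these start conditionally independent two-step walks. Hence the ball covers the whole graph, except with probability at most $3ke^{-r^2/9}=o(1)$.

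In a disjoint union of these graphs, the sampled component of the first root therefore identifies the graph containing that root, with probability $1-o(1)$. This experiment is a function of $Z_r$ in either version of the profile.

Apply Lemma 6 with $\ell=24$. We obtain $K\ge\exp(\rho^{2\rho-O(1)})$, and all pairwise $d$-distances exceed $2^{-r-1}\ge\delta$. The parameter $(2\epsilon/\delta)\min_{H\in\mathcal H_0}d(G,H)$ has the required continuity. As before, it needs more than $K$ queries. ∎

### A.4 Proofs for Applications

*Proof of Theorem 9.* The estimators of Lemma 4 and Theorem 8 each produce a set of diameter at most $\delta$. Every graph lies in this set for at least one sequence of answers. With $T$ queries there are at most $(T+2)^T$ sequences. Choosing one graph from each nonempty set gives a $\delta$-net whose size has logarithm at most $T\ln(T+2)$. This proves both upper bounds.

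For the lower bounds, use the families of at least $2^K$ graphs from Appendix A.3. In the first case, their pairwise $\Delta_q$-distances are $1-o(1)>2\delta$. In the second case, apply the construction with $\rho-1$ in place of $\rho$. ∎

*Proof of Theorem 10.* (a) By convexity, it suffices to consider deterministic algorithms. Fix $G_1,\dots,G_n$. By Hoeffding's inequality and $\mu_t^2\le B_t\mu_t$, with probability $1-o(1)$ every transcript satisfies

$$\Big|\sum_i\sigma_i\mu_t(G_i)\Big|\le\Big(2q^2B_t\sum_i\mu_t(G_i)\Big)^{1/2}.$$

Sum over $t\in A$, and use Cauchy–Schwarz and (5). This gives $\mathfrak R_n(\mathcal F_q)\le q\sqrt{2S/n}+o(1)$. So we may take $n_+=q^3\max\{S,\Phi(q)\}$.

Let $n\le n_-=N$, and draw the $G_i$ uniformly from the graphs of Lemma 5. Call a sample point *good* if its graph occurs only once and its sign is positive. The expected fraction of good points is $\frac12(1-1/N)^{n-1}\ge1/(2e)$. Consider the algorithm that identifies its input and accepts exactly when the result is a good point. Its acceptance probability is within $o(1)$ of the indicator of the good points. Thus $\mathfrak R_n(\mathcal F_q)\ge1/(2e)-o(1)>1/6$.

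(b) Replace each $G_i$ by a nearest point of a $\delta$-net, and apply Cauchy–Schwarz to the sums of signs at the net points. This gives

$$\mathfrak R_n(\mathrm{Lip})\le\delta+\sqrt{C(d,\delta)/n}.$$

Take $\delta=2^{c-\rho_n}$ for a large constant $c$. By Theorem 9, $\ln\ln C(d,\delta)\le\frac12\ln\ln n$. The second term is then negligible, and the bound is $O(2^{-\rho_n})$.

Conversely, take $\delta=2^{-c-\rho_n}$. Theorem 9 gives $C(d,\delta)\ge n$, so there are $n$ graphs with pairwise distances greater than $\delta$. Draw the $G_i$ uniformly from them, and define

$$f(G)=\max_{i\text{ good}}(\delta-d(G,G_i))_+,$$

with $f=0$ if no point is good. This function belongs to $\mathrm{Lip}$. It equals $\delta$ at the good points and $0$ at all other sample points. Hence $\mathfrak R_n(\mathrm{Lip})\ge\delta/(2e)=\Omega(2^{-\rho_n})$.

The final expression in (b) follows from $2^{-\rho_n}=(\ln\ln n)^{-1/(2\log_2\rho_n)}$ and $\log_2\rho_n\sim\log_2\ln\ln\ln n$. ∎
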